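# The least contact damping for position-force tracking with a causal transition law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a one-degree-of-freedom manipulator that switches between motion control and force control against a Kelvin–Voigt environment with known parameters. For fixed motion gains, the controller of Heck, Saccon, van de Wouw and Nijmeijer needs contact damping at least proportional to the environment stiffness to track every reference with uniform exponential convergence. We determine how far this requirement can be lowered by a *transition law*: a causal, locally bounded extra force that acts only while the actual and desired contact states differ. Such a law can achieve tracking if and only if one explicit inequality holds. The resulting damping threshold is asymptotic to critical damping, so it grows as the square root of the stiffness. Below the threshold, every transition law leaves a persistent error on some smooth reference. For a sufficiently stiff environment, a change of feedforward alone achieves tracking at critical damping.

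## 1 Introduction

A teleoperated manipulator receives its motion and force commands as they are produced. It does not know when the operator will next make or break contact, so its tracking error should converge whatever the timing of these events.

Heck, Saccon, van de Wouw and Nijmeijer [1] studied this problem for a controller that switches between a motion loop and a force loop. They obtained stability conditions from the worst-case switching sequence. For a stiff environment, the damping required by these conditions was so large that they recommended a compliant wrist instead. Byun et al. [2] later used the same conditions to schedule the gains of an aerial manipulator.

Several methods treat separately the interval in which the manipulator and its reference are in different contact states. Examples are reference spreading [3,4] and tracking errors adapted to jumps [5], both developed for instantaneous impacts. Tracking of piecewise affine systems has been studied through quadratic Lyapunov functions [6]. Switched systems can also be stabilized by resetting the controller state [7] or a prescribed part of the state [8]. To our knowledge, none of this work determines how much damping is needed when the transition is designed optimally but has to use a bounded force.

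This article makes three contributions. First, we give a necessary and sufficient condition for the existence of a transition law that tracks all references. In the mass-normalized notation of [1], with the motion gains fixed and contact stiffness $K_2\to\infty$, the damping threshold is

$$
B^*=2\sqrt{K_2}\left(1-\frac{\pi^2}{2\ell^2}+O(\ell^{-3})\right),\qquad \ell=\ln\frac{\sqrt{K_2}}{P_1},
\tag{1}
$$

where $P_1$ depends only on the motion loop. Without a transition law, damping of order $K_2$ is necessary.

Second, the lower bound covers nonlinear, discontinuous and dynamic laws. It uses smooth references that cross the surface transversally, with a dwell time that does not depend on the law.

Third, we attain the leading term of (1) with an explicit feedforward correction that adds no position, velocity or force gain.

Section 2 describes the model and the class of laws. Section 3 establishes the threshold. Section 4 presents the feedforward design, an example and the scope of the lower bound. Section 5 concludes.

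## 2 System modeling and controller structure

The manipulator and environment are those of [1]:

$$
M\ddot x+b\dot x=F_c-F_e,\qquad
F_e=\begin{cases}0,&x\le0,\\ k_ex+b_e\dot x,&x>0.\end{cases}
$$

A reference $x_d$ is *admissible* if it is bounded and $C^1$, with bounded, piecewise continuous $\ddot x_d$. It encodes the desired force through $F_d=k_ex_d+b_e\dot x_d$. The tracking error is $z=(x_d-x,\ \dot x_d-\dot x)^T$, and the control force is

$$
F_c=M\ddot x_d+b\dot x_d-M(u+w)+
\begin{cases}k_pz_1+k_dz_2,&x\le0,\\ F_d+k_f(F_d-F_e)+b_fz_2,&x>0.\end{cases}
$$

The term $u$ is to be designed. The perturbation $w$ collects disturbances and omitted or inexact feedforward terms.

Let $i=1$ if $x\le0$ and $i=2$ otherwise, and define $j$ in the same way from $x_d$. Then

$$
\dot z=A_iz+N(u+w),\qquad
A_m=\begin{bmatrix}0&1\\-K_m&-B_m\end{bmatrix},\quad N=\begin{bmatrix}0\\1\end{bmatrix},
\tag{2}
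$$

with the positive coefficients

$$
K_1=\frac{k_p}{M},\quad B_1=\frac{k_d+b}{M},\quad
K_2=\frac{(1+k_f)k_e}{M},\quad B_2=\frac{(1+k_f)b_e+b_f+b}{M}.
$$

For $u=0$, this is the error system of [1]. Discontinuous closed loops are understood in the sense of Filippov. Such solutions exist for all forward time when the right-hand side is measurable and grows at most linearly [9, §7].

**Definition 1.** The closed loop *tracks at rate* $\alpha>0$ if there is a constant $C$ such that

$$
\|z(t)\|\le Ce^{-\alpha t}\|z(0)\|+C\|w\|_\infty
$$

for all admissible references, all bounded measurable $w$ and all solutions. It *tracks* if it does so at some rate.

This is the estimate in the proof of Theorem 2 of [1].

**Definition 2.** A *transition law* is a rule for generating $u$, possibly with internal state, that has the following properties.

- **(T1)** Solutions exist and can be continued to $[0,\infty)$. The solutions on $[0,t]$ depend on $x_d$ only through its restriction to $[0,t]$.
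- **(T2)** For each $R$ there is a $U$ such that $|u|\le U$ as long as $\|z\|$, $|x_d|$, $|\dot x_d|$ and $|\ddot x_d|$ have not exceeded $R$.
- **(T3)** $u=0$ whenever $i=j$.

Our designs interpolate between the two modes. With $x^+=\max(x,0)$, put

$$
\theta=\frac{x_d^+-x^+}{x_d-x}\in[0,1],
$$

and put $\theta=i-1$ if $x=x_d$. For any pair $h_1,h_2$, write $\langle h\rangle=(1-\theta)h_1+\theta h_2$. Then

$$
h_jx_d-h_ix=\langle h\rangle z_1,\qquad\text{and}\qquad \langle h\rangle=h_i\ \text{ if } i=j.
\tag{3}
$$

## 3 Stability analysis

The threshold is expressed through two speeds associated with each mode. For $K,B>0$, let $y$ solve

$$
\ddot y+B\dot y+Ky=0
\tag{4}
$$

with $y(0)=1$ and $\dot y(0)=0$. Let $t^-$ be its last negative zero and $t^+\le\infty$ its first positive zero. Define

$$
P(K,B)=\dot y(t^-),\qquad Q(K,B)=|\dot y(t^+)|,
$$

with $Q=0$ if $t^+=\infty$. Thus $P$ is the speed needed to reach unit displacement from zero, and $Q$ is the speed on return. Solving (4) gives

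$$
\begin{array}{lll}
P=\sqrt K\,e^{\phi\cot\phi},& Q=\sqrt K\,e^{-(\pi-\phi)\cot\phi},&\text{if } B=2\sqrt K\cos\phi,\ 0<\phi<\pi/2,\\[2pt]
P=\sqrt K\,e^{\psi\coth\psi},& Q=0,&\text{if } B=2\sqrt K\cosh\psi,\ \psi\ge0,
\end{array}
\tag{5}
$$

where $\psi\coth\psi=1$ at $\psi=0$. Both functions are continuous, and $Q<\sqrt K<P$.

Let $\bar\alpha$ be the least distance from an eigenvalue of $A_1$ or $A_2$ to the imaginary axis. For $0\le\alpha<\bar\alpha$, multiplication by $e^{\alpha t}$ turns solutions of mode $m$ into solutions of (4) with the positive coefficients

$$
K_m^\alpha=K_m-\alpha B_m+\alpha^2,\qquad B_m^\alpha=B_m-2\alpha .
$$

Write $P_m^\alpha$ and $Q_m^\alpha$ for the corresponding speeds, omitting the superscript when $\alpha=0$.

**Theorem 1.**

*(i) Let $0<\alpha<\bar\alpha$. A transition law that tracks at rate $\alpha$ exists if and only if*

$$
\max(Q_1^\alpha,Q_2^\alpha)\le\min(P_1^\alpha,P_2^\alpha).
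\tag{6}
$$

*It can then be chosen static, with $|u|\le C(\|z\|+|\dot x_d|)$.*

*(ii) Let $K_2\ge K_1$. A transition law that tracks exists if and only if $Q_2<P_1$.*

Sections 3.1–3.3 contain the proof. They use the following facts, proved in Appendix A.

**Lemma 1.**

*(a) Let $\omega^2=K-B^2/4>0$, and let $\eta$ solve (4) with $\eta(0)\ne0$. Then $\eta$ has a zero $T\in[1/(4\sqrt K),\,2\pi/\omega]$ at which $|\dot\eta(T)|\ge Q|\eta(0)|$.*

*(b) For $0<\alpha<\bar\alpha$, we have $P_m^\alpha<P_m$ and $Q_m^\alpha\ge Q_m$.*

### 3.1 Lower bound

We prove the lower bound for a class larger than that of Definition 2. In place of (T2) and (T3), assume that for each $R$ there are $U$ and $L\ge1$ such that

$$
|u|\le U\,\mathbf 1\{|x_d|\le L|z_1|\}+U\|z\|\,\mathbf 1\{|x_d|\le L\|z\|\}
\tag{7}
$$

as long as the four signals in (T2) have not exceeded $R$. Every transition law satisfies (7), because $i\ne j$ implies $|x_d|\le|z_1|$.

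To describe the references, fix a smooth, odd, nondecreasing function $S$ with $S(t)=t$ on $[-1,1]$ and $S$ constant on $[2,\infty)$. A reference in $\mathcal R(\nu,\tau)$ has crossing times at least $5\tau$ apart. Within $2\tau$ of each crossing time $t_*$ it equals $\pm\nu\tau S((t-t_*)/\tau)$, with alternating signs, and elsewhere it is constant. All crossings therefore have speed $\nu$, and each derivative is bounded uniformly over the class.

**Theorem 2.** *Let $0\le\alpha<\bar\alpha$, let $w=0$, and suppose that (6) fails. There is a $\tau>0$, depending only on $\alpha$, $A_1$ and $A_2$, with the following property. For every $\nu>0$ and every law satisfying (T1) and (7), there is a $\delta>0$ such that each sufficiently small $z(0)\ne0$ admits a reference in $\mathcal R(\nu,\tau)$ and a solution with*

$$
\limsup_{t\to\infty}|z_1(t)|\ge\delta/2\quad\text{if }\alpha=0,\qquad
\limsup_{t\to\infty}e^{\alpha t}|z_1(t)|=\infty\quad\text{if }\alpha>0 .
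$$

We first estimate the effect of one crossing. Fix $R>1$ bounding the references and their first two derivatives. Rewrite (2) in terms of the *desired* mode:

$$
\dot z=A_jz+N\tilde u,\qquad \tilde u=u+N^T(A_i-A_j)z .
$$

After increasing $U$, the input $\tilde u$ also satisfies (7). That bound is upper semicontinuous in $z$, so it holds along Filippov solutions too.

For a crossing at $t_*$ from mode $m$ to mode $m'$, define the *incoming* and *outgoing* states

$$
z^-=e^{A_m\tau}z(t_*-\tau),\qquad z^+=e^{-A_{m'}\tau}z(t_*+\tau).
$$

**Lemma 2.** *There is a constant $C$ such that, if $r=\|z^-\|>0$ is sufficiently small and the error has not previously exceeded $1$, then $\|z(t)\|\le Cr$ for $|t-t_*|\le\tau$, and*

$$
|z_1(t_*)-z_1^-|+|z_1^+-z_1^-|\le Cr^2,\qquad
|z_2^+-z_2^-|\le C(|z_1^-|+r^2).
$$

The proof is in Appendix B. To first order, the law cannot change the position error during a crossing. If the position error is zero, it cannot change the velocity error either.

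**Proof of Theorem 2.** Since $Q_m^\alpha<P_m^\alpha$, either $Q_2^\alpha>P_1^\alpha$ or $Q_1^\alpha>P_2^\alpha$. We treat the first case. The second follows by exchanging the modes and reversing the sign of the reference.

Mode 2 is then underdamped. Let $T_1=|t^-|$ for the pair $(K_1^\alpha,B_1^\alpha)$, so that

$$
e^{A_1T_1}N=\frac{e^{-\alpha T_1}}{P_1^\alpha}\begin{bmatrix}1\\-\alpha\end{bmatrix}.
\tag{8}
$$

Choose $5\tau\le\min\{T_1,\,1/(4\sqrt{K_2^\alpha})\}$ and $1<\gamma<Q_2^\alpha/P_1^\alpha$. By observability, there is a $D\ge2+\alpha$ such that

$$
\|\xi\|\le D\sup_{t\ge0}|(e^{A_1t}\xi)_1|\qquad\text{for all }\xi\in\mathbb R^2 .
\tag{9}
$$

We construct times $t_n$ at which the reference enters contact and the incoming state satisfies

$$
0<r_n:=|z_1^-|\le\delta,\qquad \|z^-\|\le Dr_n .
\tag{10}
$$

All implied constants below are independent of $n$ and $\delta$, and the error stays $O(\delta)$ throughout. At distance at least $\tau$ from the crossing times, $|x_d|\ge\nu\tau$. For small $\delta$, (7) therefore gives $\tilde u=0$ there.

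*Start.* Begin in free motion, and let $t_1$ maximize $|(e^{A_1t}z(0))_1|$ over $t\ge2\tau$. For small $z(0)\ne0$, (9) gives (10).

*Contact phase.* By Lemma 2, the outgoing state at $t_n$ satisfies $\|z^+\|=O(r_n)$ and $|z_1^+|=r_n+O(r_n^2)$. Apply Lemma 1(a) to $e^{\alpha t}(e^{A_2t}z^+)_1$. This gives a time $T\ge5\tau$, bounded independently of $n$, such that

$$
e^{A_2T}z^+=vN,\qquad |v|\ge e^{-\alpha T}Q_2^\alpha\,\bigl(r_n-O(r_n^2)\bigr),\qquad |v|=O(r_n).
$$

Let the reference leave contact at $t_n+T$. The incoming position error is zero, so by Lemma 2 the outgoing state is $\xi=vN+O(r_n^2)$.

*Free phase.* Put $\zeta=e^{A_1T_1}\xi$. For small $\delta$, (8) gives

$$
|\zeta_1|\ge\gamma e^{-\alpha(T+T_1)}r_n,\qquad \|\zeta\|\le(2+\alpha)|\zeta_1| .
$$

If $|\zeta_1|\le\delta$, take $t_{n+1}=t_n+T+T_1$. Otherwise take $t_{n+1}=t_n+T+T'$, where $T'>T_1$ is the last time at which $|(e^{A_1t}\xi)_1|=\delta$. Condition (10) holds in both cases, in the second by (9).

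Each crossing time is chosen $\tau$ after the preceding one and affects the reference only later. By (T1), the solution can be continued through every step. For each $n$,

$$
r_{n+1}=\delta\qquad\text{or}\qquad e^{\alpha t_{n+1}}r_{n+1}\ge\gamma e^{\alpha t_n}r_n .
$$

If $\alpha=0$, the first alternative occurs infinitely often, because $r_n\le\delta$. If $\alpha>0$, then $e^{\alpha t_n}r_n$ is unbounded whether or not it occurs infinitely often. Finally, Lemma 2 gives $|z_1(t_n)|\ge r_n/2$. ∎

Each choice after the first is made at least $2\tau$ before it affects the reference. The theorem therefore also holds for laws that see the reference $2\tau$ ahead.

### 3.2 A law that attains the bound

We construct one Lyapunov function for each mode, such that the two agree on both coordinate axes. Their level curves are pieced together from trajectories, as in the generalized first integrals of Holcman and Margaliot [10].

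**Lemma 3.** *Let $a>0$ and $Q(K,B)\le a\le P(K,B)$. There is a globally Lipschitz, positive definite function $W(z_1,s)$, homogeneous of degree one and smooth off the axes, such that:*

*(a) $W(z_1,0)=|z_1|$ and $W(0,s)=|s|/a$;*

*(b) off the axes, $\partial_sW=sg$, where $\|(z_1,s)\|\,g$ lies between two positive constants;*

*(c) off the axes, $s\,\partial_{z_1}W-(Kz_1+Bs)\,\partial_sW\le0$.*

**Proof.** Put $\kappa=a/P(K,B)\le1$ and $(K^+,B^+)=(\kappa^2K,\kappa B)$. By time scaling, $P(K^+,B^+)=a$. Put $B^-=B$. Since $Q(K',B)\to\infty$ as $K'\to\infty$, there is a $K^-\ge K$ with $Q(K^-,B^-)=a$.

The arc $(y,\dot y)$ for $(K^+,B^+)$ on $[t^-,0]$ joins $(0,a)$ to $(1,0)$. The arc for $(K^-,B^-)$ on $[0,t^+]$ joins $(1,0)$ to $(0,-a)$. Along these arcs,

$$
\Delta:=\dot y^2-y\ddot y=K^\pm e^{-B^\pm t}>0 .
$$

Together they therefore meet each ray of the right half-plane once, transversally. Set $W=1$ on them, and extend $W$ evenly and homogeneously.

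On the arcs, $\nabla W=(-\ddot y,\dot y)/\Delta$. This gives the Lipschitz property and (b), while (a) holds by construction. The left side of (c) equals

$$
g\,\bigl[(K^\pm-K)z_1s+(B^\pm-B)s^2\bigr],
$$

where $\pm$ is the sign of $z_1s$. Both terms are nonpositive. ∎

**Proof of Theorem 1(i).** Necessity follows from Theorem 2. For sufficiency, assume (6), and put $s=z_2+\alpha z_1$ and $f_m=-K_m^\alpha z_1-B_m^\alpha s$. System (2) becomes

$$
\dot z_1=-\alpha z_1+s,\qquad \dot s=-\alpha s+f_i+u+w .
$$

Apply Lemma 3 to each pair $(K_m^\alpha,B_m^\alpha)$ with the same $a=\min(P_1^\alpha,P_2^\alpha)$, obtaining $W_m$ and $g_m$. Put

$$
\chi=\dot x_d\mathbf 1\{x_d>0\}-\dot x\,\mathbf 1\{x>0\}-\theta z_2 .
$$

Define $u=0$ when $z_1s=0$, and otherwise

$$
u=\frac{\langle gf\rangle}{\langle g\rangle}-f_i-\chi\,\frac{W_2-W_1}{z_1s\,\langle g\rangle}.
\tag{11}
$$

If $i=j$, then $\chi=0$ and $u=0$. By Lemma 3(a) and the Lipschitz property,

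$$
|W_2-W_1|\le C\min(|z_1|,|s|).
$$

By Lemma 3(b), the last fraction in (11) is thus bounded. Hence $|u|\le C(\|z\|+|\dot x_d|)$, and (11) is a transition law.

Along a solution, let $V=\langle W\rangle$, which is comparable to $\|z\|$. It is locally Lipschitz in time where $z_1\ne0$. It is continuous everywhere, because $W_1=W_2$ at $z_1=0$.

Off the axes, the closed-loop field is discontinuous in $z$ only through $\dot x\,\mathbf 1\{x>0\}$. This term is continuous wherever $x\ne0$ or $\dot x=0$, and one of these holds at almost every time. So the differential equation holds in the ordinary sense at almost every time with $z_1s\neq0$. Differentiating $\theta z_1=x_d^+-x^+$ gives $z_1\dot\theta=\chi$ almost everywhere on that set.

The last term of (11) therefore cancels the contribution $\dot\theta(W_2-W_1)$ to $\dot V$. By homogeneity and Lemma 3(b,c),

$$
\dot V=-\alpha V+\langle s\,\partial_{z_1}W+f\,\partial_sW\rangle+s\langle g\rangle w
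\le-\alpha V+C|w| .
$$

At almost every time with $s=0$ and $z_1\ne0$, the functions $V$ and $|z_1|$ agree together with their derivatives, so $\dot V=-\alpha V$. Times with $z_1=0$ and $s\ne0$ are isolated. The inequality can thus be integrated over every interval on which $z\ne0$, which proves tracking at rate $\alpha$. ∎

### 3.3 The damping threshold

**Proof of Theorem 1(ii).** We always have $Q_m<P_m$, and here also $Q_1<\sqrt{K_1}\le\sqrt{K_2}<P_2$. If $Q_2<P_1$, continuity gives (6) for small $\alpha>0$. If $Q_2\ge P_1$, Lemma 1(b) shows that (6) fails for every $\alpha\in(0,\bar\alpha)$. This excludes all rates, since tracking at one rate implies tracking at every smaller one. ∎

**Corollary 1.** *Let $K_2>P_1^2$ and $\ell=\ln(\sqrt{K_2}/P_1)$. Let $\phi\in(0,\pi/2)$ solve $(\pi-\phi)\cot\phi=\ell$. A transition law that tracks exists if and only if*

$$
B_2>B^*:=2\sqrt{K_2}\cos\phi .
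$$

*For fixed $K_1,B_1$ and $K_2\to\infty$, the expansion (1) holds.*

**Proof.** The function $(\pi-\phi)\cot\phi$ decreases from $\infty$ to $0$. By (5), $Q_2<P_1$ is therefore equivalent to $B_2>B^*$. As $\phi\to0$, this function equals $\pi/\phi+O(1)$. Hence $\phi=\pi/\ell+O(\ell^{-2})$, which gives (1). ∎

In particular, take any contact damping ratio below one and any fixed motion gains. For a sufficiently stiff environment, Theorem 2 applies with $\alpha=0$, and every transition law leaves a persistent error on some reference.

## 4 Feedforward design for a stiff environment

### 4.1 Motivation

For comparison with Corollary 1, we quantify the damping needed when $u=0$. The argument follows the worst-case switching idea of [1].

Let $\beta>0$ be the speed for which the trajectory of $A_1$ from $(1,-\beta)$ first comes to rest at $(-1,0)$. It is obtained by following the trajectory backward from $(-1,0)$. Its energy increases in backward time, so it reaches $z_1=1$ without stopping.

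**Proposition 1.** *Fix $K_1,B_1$. Along any sequence of pairs $(K_2,B_2)$ with $K_2\to\infty$ for which $u=0$ tracks, $\liminf B_2/K_2\ge1/\beta$.*

**Proof.** Otherwise there are constants $\beta''>\beta'>\beta$ such that $K_2/B_2\ge\beta''$ along a subsequence. Start mode 2 at $(1,0)$. While the slope $h=-z_2/z_1$ lies in $[0,\beta']$,

$$
\dot h=K_2-B_2h+h^2\ge K_2(1-\beta'/\beta'').
$$

The slope therefore reaches $\beta'$ in time $o(1)$, at which point $z_1=1-o(1)$.

Now switch to mode 1. Trajectories do not cross, so the one from $(1,-\beta')$ comes to rest at a fixed point $(-\Gamma,0)$ with $\Gamma>1$. For large $K_2$, repeating these two phases gives an exponentially growing solution $z$.

Choose a smooth periodic $x$ that is positive during the mode-2 phases and negative during the mode-1 phases. On any finite interval, $x_d=x+z_1$ is part of an admissible reference that produces this solution. This contradicts Definition 1. ∎

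The law (11) removes this linear growth, but its sensitivity to the measured velocity can be unbounded near zero error. Noisy velocity estimates are one reason why [1] rejects high damping. The next design avoids this difficulty.

### 4.2 Design and stability

If $A_m$ has real eigenvalues, call them $-c_m$ and $-\lambda_m$ with $c_m\ge\lambda_m$, and put $d_m=0$. Otherwise put $c_m=\lambda_m=B_m/2$ and $d_m=K_m-B_m^2/4$. In both cases, $B_m=c_m+\lambda_m$ and $K_m=c_m\lambda_m+d_m$. Consider the transition law

$$
u=(c_i-c_j)(\dot x_d+\lambda_ix_d)+(d_i-d_j)x_d .
\tag{12}
$$

It uses only the reference and the contact state $i$, on which the original controller already switches.

**Theorem 3.** *If $K_2\ge K_1$ and $B_2\ge\max\{2\sqrt{K_2},\,K_1/B_1\}$, then the closed loop with (12) tracks.*

**Proof.** With (12), the manipulator satisfies

$$
\ddot x+B_i\dot x+K_ix=\ddot x_d+(c_j+\lambda_i)\dot x_d+(\lambda_ic_j+d_j)x_d-w .
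\tag{13}
$$

The variable $p=z_2+c_jx_d-c_ix$ is locally Lipschitz in time. By (3) and (13), almost everywhere,

$$
\dot z_1=-\langle c\rangle z_1+p,\qquad \dot p=-\langle d\rangle z_1-\lambda p+w ,
$$

where $\lambda=\lambda_i$ if $x\ne0$. At almost every time with $x=0$ we have $\dot x=0$, and the two one-sided fields then differ only in $\lambda_i$. The same equations thus hold during sliding, with $\lambda$ between $\lambda_1$ and $\lambda_2$.

Put $\lambda_0=\min(\lambda_1,\lambda_2)$ and $V=\kappa z_1^2+p^2$, where $\kappa>0$. Then $V$ is comparable to $\|z\|^2$, and

$$
\tfrac12\dot V\le-\kappa\langle c\rangle z_1^2+(\kappa-\langle d\rangle)z_1p-\lambda_0p^2+pw .
$$

The quadratic form is affine in $\theta$. It is therefore uniformly negative definite if

$$
(\kappa-d_m)^2<4\kappa c_m\lambda_0,\qquad m=1,2 .
$$

By assumption, $d_2=0$. If $d_1=0$, any small $\kappa$ works. If $d_1>0$, take $\kappa=d_1$, which leaves only the condition $d_1<4c_2\lambda_0$. This holds because

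$$
4c_2\lambda_2=4K_2>d_1,\qquad 4c_2\lambda_1\ge B_2B_1\ge K_1>d_1 .
$$

Thus $\dot V\le-2\alpha V+Cw^2$ for some $\alpha>0$. ∎

Equation (13) shows what has changed. In the original error system, the whole velocity feedforward $B_i\dot x_d$ switches with the actual contact state. At critical damping, (12) switches half of the contact feedforward with the actual state and half with the desired state. For small errors and transversal crossings, the effect resembles a velocity reset that makes the modes triangular or nearly so, an idea related to [8].

If (12) is computed from estimated parameters, the discrepancy is a bounded term that can be included in $w$, as are the estimation errors in [1].

### 4.3 Example

Take the values in [1, Section 4]: $M=1$, $b=0$, $k_p=4000$, $k_d=80$, $k_f=1$ and $b_e=10$, in SI units. Then $P_1\approx130.4$, $\beta\approx199$, $K_2=2k_e$ and $B_2=b_f+20$. The table lists rounded values of $B_2$.

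| $k_e$ | No transition law (asymptote $K_2/\beta$) | Feedforward (12) | Exact threshold $B^*$ |
|---|---|---|---|
| $10^6$ | $1.0\times10^4$ | $2.83\times10^3$ | $2.01\times10^3$ |
| $10^8$ | $1.0\times10^6$ | $2.83\times10^4$ | $2.47\times10^4$ |

For $k_e=10^6$, the choice $b_f=9000$ in [1] places the slow contact pole near $-227\ \mathrm{s}^{-1}$. Theorem 3 allows $b_f\approx2808$, with both contact poles at about $-1414\ \mathrm{s}^{-1}$.

### 4.4 Discussion

A controller might also act shortly before or after the contact states differ. Suppose a static law satisfies (T1) and (T2) and vanishes unless

$$
i\ne j\qquad\text{or}\qquad |x_d|\le\varepsilon\|z\| .
\tag{14}
$$

Suppose also that it has finite velocity gain, meaning that it is Lipschitz in $z_2$, uniformly on bounded sets. At fixed reference values, $|u(z_1,z_2)|\le|u(z_1,0)|+U|z_2|$, and $u(z_1,0)$ vanishes unless $|x_d|\le\max(1,\varepsilon)|z_1|$. So (7) holds, and the threshold $B^*$ cannot be lowered.

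The finite velocity gain is essential to this extension.

**Proposition 2.** *Let $K_2>K_1$ and $\varepsilon>0$. For any $B_1,B_2>0$, there is a static law that vanishes outside (14), satisfies $|u|\le C(\|z\|+|\dot x_d|)$, and tracks.*

The proof is in Appendix C. By the preceding argument, no such law has finite velocity gain when $Q_2\ge P_1$.

The lower bound does not cover long preview, or a redesign of the two loops away from the surface. All our results apply to the second-order reduced wrist model of [1], which has the form (2). We make no claim about the fourth-order model.

## 5 Conclusion

For one contact degree of freedom with $K_2\ge K_1$, a motion loop and a force loop can be joined by a transition law that tracks every admissible reference exactly when $Q_2<P_1$. With fixed motion gains, this lowers the required damping from the order of the stiffness to the order of its square root. In the stiff limit, critical damping is the sharp requirement to leading order, and a feedforward correction attains it.

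## Appendix

### A. Proof of Lemma 1

Let $\eta$ solve (4), with $\eta(t_0)=0$ and no zero strictly between $t_0$ and $t$. Then

$$
|\dot\eta(t_0)|\ge P|\eta(t)|\ \text{ if } t>t_0,\qquad
|\dot\eta(t_0)|\ge Q|\eta(t)|\ \text{ if } t<t_0 .
\tag{15}
$$

Indeed, $\eta$ is a multiple of the translate of $y$ that places $t^-$, respectively $t^+$, at $t_0$, and $0\le y\le1$ between $t^-$ and $t^+$. If $t^+=\infty$, the second inequality is trivial.

(a) The first positive zero $T_0<\pi/\omega$ satisfies the speed bound by (15). If $T_0\ge1/(4\sqrt K)$, take $T=T_0$. Otherwise, use

$$
\eta(t)=\dot\eta(T_0)\,e^{-B(t-T_0)/2}\,\frac{\sin\omega(t-T_0)}{\omega}.
$$

Since $B<2\sqrt K$, this gives $|\dot\eta(T_0)|\ge4e^{-1/4}\sqrt K\,|\eta(0)|$. At the next zero $T=T_0+\pi/\omega$, (5) yields

$$
|\dot\eta(T)|=e^{-\pi\cot\phi}|\dot\eta(T_0)|\ge4e^{-1/4-\phi\cot\phi}\,Q|\eta(0)|\ge Q|\eta(0)|,
$$

because $\phi\cot\phi<1$ and $e^{5/4}<4$.

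(b) Let $y$ and $y_\alpha$ be the normalized solutions for $(K_m,B_m)$ and $(K_m^\alpha,B_m^\alpha)$. Applying (15) to $e^{\alpha t}y$ gives $P_m^\alpha\le e^{\alpha t^-}P_m<P_m$.

If $Q_m>0$, both pairs are underdamped, since their discriminants agree. Applying (15) to $e^{-\alpha t}y_\alpha$ at its first positive zero gives $Q_m\le Q_m^\alpha$. If $Q_m=0$, this inequality is trivial. ∎

### B. Proof of Lemma 2

Take $t_*=0$ and put $\Phi(t)=e^{A_{j(t)}t}$. For $|t|\le\tau$,

$$
z(t)=\Phi(t)\left(z^-+\int_{-\tau}^t\Phi^{-1}N\tilde u\right),\qquad
z^+-z^-=\int_{-\tau}^{\tau}\Phi^{-1}N\tilde u .
\tag{16}
$$

Suppose that $\|z\|\le\varrho$ on $[-\tau,t']$, where $r\le\varrho\le1$ and $h:=L\varrho/\nu\le\tau$. Since $|x_d|=\nu|t|$, (7) gives $\tilde u=0$ on the part of this interval with $|t|>h$.

On the remaining part, $z(-h)=\Phi(-h)z^-$ and $|\dot z_1|\le\varrho$. Hence

$$
|z_1(t)-z_1^-|\le C\varrho^2\qquad\text{for } |t|\le h,\ t\le t'.
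\tag{17}
$$

The first term of (7) is therefore supported where $|t|\le L(|z_1^-|+C\varrho^2)/\nu$. The second has integral at most $2hU\varrho$. It follows that

$$
\int_{-\tau}^{t'}|\tilde u|\le C(|z_1^-|+\varrho^2).
\tag{18}
$$

By (16), $\|z(t')\|\le C_0(r+\varrho^2)$, where $C_0\ge\max\|\Phi\|\ge1$ is independent of $r$ and $\varrho$.

Choose $\varrho=3C_0r$. For small $r$, the last bound is at most $2C_0r<\varrho$. Since $\|z(-\tau)\|<\varrho$, continuity gives $\|z\|<\varrho$ on all of $[-\tau,\tau]$.

Now (17) gives the estimate for $z_1(0)$, and (16) and (18) give the estimate for $z_2^+$. The first component of $\Phi(t)^{-1}N$ is $O(|t|)$, hence $O(r)$ on the support of $\tilde u$. This gives the estimate for $z_1^+$. ∎

### C. Proof of Proposition 2

Choose $0<\alpha<\bar\alpha$ with $K_2^\alpha>K_1^\alpha$, and define $s$ and $f_m$ as in Section 3.2. For $\varepsilon'>0$, take smooth positive functions $\rho$ and $\mu$, with $\rho$ nonincreasing, such that

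$$
(\rho,\mu)=(1/K_1^\alpha,B_1^\alpha)\ \text{ on }(-\infty,-\varepsilon'],\qquad
(\rho,\mu)=(1/K_2^\alpha,B_2^\alpha)\ \text{ on }[0,\infty).
$$

For $z\ne0$, define $V>0$ by

$$
V^2-z_1^2-\rho(x_d/V)\,s^2=0 .
\tag{19}
$$

Below, $\rho$, $\rho'$ and $\mu$ are evaluated at $x_d/V$. Since $\rho'x_d\ge0$, the derivative of the left side of (19) with respect to $V$ is

$$
J=2V+\rho'x_ds^2/V^2\ge2V .
$$

The left side is negative for small $V$ and positive for large $V$. Thus $V$ is unique and smooth in $(x_d,z)$. It is comparable to $\|z\|$, with constants independent of $\varepsilon'$. Choose $\varepsilon'$ so that $\varepsilon'V\le\varepsilon\|z\|$.

Set $u=0$ at $z=0$, and otherwise

$$
u=-\frac{z_1}{\rho}-\mu s-\frac{\rho'}{2\rho}\,\frac{\dot x_d+\alpha x_d}{V}\,s-f_i .
$$

This equals $f_j-f_i$ unless $-\varepsilon'V\le x_d\le0$. It therefore vanishes outside (14) and satisfies the stated growth bound.

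The closed-loop field is smooth in $z$ away from the origin. Differentiating (19) along a solution gives

$$
J\,(\dot V+\alpha V)=-2\rho\mu s^2+2\rho sw .
$$

Since $\sqrt\rho\,|s|\le V$, we obtain $\dot V\le-\alpha V+\sqrt\rho\,|w|$ almost everywhere while $z\ne0$. This proves tracking at rate $\alpha$. ∎
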